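# Too Much of a Good Thing: Algorithms and Matching Low-Degree Lower Bounds for Semi-Random 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In noiseless linear compressive sensing (CS), extra measurements cannot harm basis pursuit. In 1-bit CS, the non-convex program that minimizes the $\ell_1$-norm over consistent unit vectors is similarly immune. We ask whether an efficient decoder can be. Suppose that the noiseless signs of $M$ measurements of a $K$-sparse unit vector in $\mathbb R^N$ are observed, that an unknown set of $m$ measurement rows is Gaussian, and that the other rows are arbitrary. The non-convex program needs only $m=O(K\log N)$. For each integer $1\le t\le K$, we give a decoder that solves $N^{O(t)}\mathrm{poly}(M)$ linear programs and, with high probability, returns a consistent estimate with error $O(K\log(Nm)/m)$ once $m$ exceeds a constant times $\min\{(K\log N)^{1/3}M^{2/3},\,K^2\log N/t\}$. If the signal, the extra rows and the row order are independent of the Gaussian rows, the threshold falls to $\min\{(KM\log N)^{1/2},\,K^{3/2}\log N/\sqrt t\}$. For $N\ge K^3$ and $m$ above a constant times $K\log N$, we match both thresholds up to constant factors with low-degree lower bounds: below them, polynomials of degree $(t\log N)/12$ cannot distinguish valid data from data with no sparse consistent vector. This is evidence that correct bits can make 1-bit recovery computationally hard.

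**Index Terms**—1-bit compressive sensing, consistent reconstruction, semi-random models, statistical–computational gaps, low-degree polynomials

## I. INTRODUCTION

A sensing system should not get worse when it is given more correct data. Linear *compressive sensing* (CS) meets this expectation. If a sparse signal is the unique $\ell_1$ minimizer subject to some linear measurements [3], it remains so when further measurements shrink the feasible set. One good submatrix therefore suffices for efficient recovery, and the decoder need not know where it is.

In 1-bit CS only the signs of the measurements are kept:

$$y=\operatorname{sgn}(\Phi x),\qquad \Phi\in\mathbb R^{M\times N}. \tag{1}$$

With $Y=\operatorname{diag}(y)$, Boufounos and Baraniuk [2] proposed the decoder

$$\min_z\ \|z\|_1\quad\text{s.t.}\quad Y\Phi z\ge0,\quad\|z\|_2=1. \tag{2}$$

This program also needs only one good submatrix, but it is non-convex. Laska, Wen, Yin and Baraniuk [1] developed a fast algorithm that seeks its stationary points. They closed by asking for a formulation that guarantees consistency and solves the recovery problem.

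When every row of $\Phi$ is Gaussian, efficient and accurate decoders are now known [5]–[7], and the non-convexity of (2) may seem incidental. These decoders, however, average over the rows, and their analyses require the average to point toward $x$. Program (2) uses the rows only as constraints. In this paper we study what it costs an efficient decoder to do without that requirement.

We suppose that an unknown set of $m$ rows of $\Phi$ is Gaussian, that $x$ is exactly $K$-sparse, and that all $M$ signs are correct. In the *adaptive* model the signal and the other rows may depend on the Gaussian rows. In the *oblivious* model they may not. For an integer $t$ that controls the running time, define

$$m_{\rm ad}=\min\Big\{(K\log N)^{1/3}M^{2/3},\ \frac{K^2\log N}{t}\Big\},\qquad m_{\rm ob}=\min\Big\{(KM\log N)^{1/2},\ \frac{K^{3/2}\log N}{\sqrt t}\Big\}. \tag{3}$$

Let $m_*$ be the threshold of the model under consideration. We prove the following, for absolute constants $C$ and $c$.

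- If $m\ge CK\log N$, then with high probability every global minimizer of (2) has error $O(K\log(Nm)/m)$, whatever the value of $M$ (Lemma 1). This is the benchmark.
- If $1\le t\le K$ and $m\ge Cm_*$, then with high probability a decoder that solves $N^{O(t)}\mathrm{poly}(M)$ linear programs returns a feasible point of (2) with the same error (Theorem 1).
- If $N\ge K^3$ and $CK\log N\le m\le cm_*$, there is a distribution on valid instances that polynomials of degree $(t\log N)/12$ cannot distinguish from data with no sparse consistent vector (Theorem 2). Any accurate decoder would distinguish the two (Corollary 1).

The lower bound is unconditional as a statement about polynomials. Its extension to all efficient algorithms rests on the low-degree heuristic of Section IV. Under that heuristic, and up to logarithms, correct extra measurements raise the number of Gaussian rows needed for efficient decoding from $K$ to as much as $K^{3/2}$ in the oblivious model and $K^2$ in the adaptive one. Noiseless linear CS has no such effect.

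Section II fixes terminology, and Sections III and IV review related work and the low-degree framework. Section V presents the decoder, Section VI the lower bounds, and Section VII some open questions. Proofs are in the appendices.

## II. TERMINOLOGY

Throughout, $N\ge3$, $x$ is a $K$-sparse unit vector, and $\operatorname{sgn}(0)=1$. We write $A=Y\Phi$ and denote its rows by $a_i$, so that every *margin* $\langle a_i,x\rangle$ is nonnegative. A vector $z$ is *consistent* if $Az\ge0$. For $z\ne0$ we set $\kappa(z)=\|z\|_1/\|z\|_2$. The letter $g$ denotes a standard normal variable, and $C,c$ denote positive absolute constants that may change between occurrences.

Let $G$ be an $m\times N$ matrix with independent $\mathcal N(0,1)$ entries. A *semi-random* matrix $\Phi$ consists of the rows of $G$ and $M-m$ *extra* rows, in some order. The decoder receives $\Phi$, $y$, $K$ and $m$, but not the positions of the Gaussian rows.

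In the *adaptive* model, $x$, the extra rows and the order may depend arbitrarily on $G$. This is the usual "for all signals" guarantee of CS, required of every matrix that contains $G$. In the *oblivious* model, $x$, the extra rows and the order are jointly independent of $G$. In both models the extra rows may depend on $x$.

We measure running time by the number of linear programs and elementary real operations, and we ignore rounding.

## III. BACKGROUND ON 1-BIT COMPRESSIVE SENSING

### A. Gaussian measurements

Jacques et al. [4] showed that, for Gaussian $\Phi$, every $K$-sparse unit vector that reproduces the signs is within $K/M$ of $x$ up to logarithms, and that this decay is essentially optimal. Plan and Vershynin [5] replaced the sphere in (2) by the constraint $\sum_i\langle a_i,z\rangle=M$. This gives a linear program with an error bound of order $(K/M)^{1/5}$ up to logarithms.

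Matsumoto and Mazumdar [6] proved that normalized binary iterative hard thresholding attains the rate $K/M$ up to logarithms, and Chen and Maleki [7] proved that it is instance optimal. None of these guarantees allows arbitrary extra rows. The local tessellation bounds of Oymak and Recht [8] are close to our Lemma 1, which we prove for completeness and do not regard as new in substance.

### B. Semi-random models

Adversaries that may only add helpful data go back to work on graph problems [9], [10]. Moitra, Perry and Wein [11] showed that they can move an information-theoretic threshold. Kelner et al. [12] studied linear CS with a hidden good submatrix. There polynomial-time recovery is immediate, and the challenge is nearly linear time.

The closest model to ours is the monotone adversary of Larsen, Pabbaraju and Shetty [13], who insert correctly labeled examples into a training set and distinguish adaptive from oblivious insertions. Their results are statistical, and they ask what happens computationally under distributional assumptions. Our theorems address that question for sparse halfspaces with Gaussian clean data. Work on malicious noise, such as [14], allows wrong labels but limits the corrupted fraction. Here almost every row may be adversarial.

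## IV. BACKGROUND ON LOW-DEGREE POLYNOMIALS

For two distributions $\mathbb P$ and $\mathbb Q$ on pairs $(\Phi,y)$, define

$$\mathrm{Adv}_D(\mathbb P,\mathbb Q)=\sup\big\{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f| : \operatorname{Var}_{\mathbb Q}f\le1\big\}.$$

Here $f$ ranges over polynomials of degree at most $D$ in the entries of $\Phi$, with coefficients that may depend on $y$.

The *low-degree heuristic* [15], [16] predicts that if $\mathrm{Adv}_D\to0$ while $D/\log N\to\infty$, then no polynomial-time test reliably distinguishes $\mathbb P$ from $\mathbb Q$. The prediction agrees with the best known algorithms for many planted problems. It is not a theorem, and it has exceptions [17], [18].

The Hermite calculation that we use is standard for models with one hidden non-Gaussian direction [19], [20]. A barrier at $K^2$ samples is known for detecting a sparse direction of low variance [21], and it has been used to argue that sparse regression with correlated designs is hard [22]. Our lower bounds build on that barrier. The new task is to hide an exactly Gaussian 1-bit instance among rows whose margins are all positive, even when there are far more than $K^2$ rows.

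## V. THE ANCHORED CONSISTENT RECOVERY ALGORITHM

Our decoder, *anchored consistent recovery* (ACR), builds a list of consistent vectors, keeps the one with the smallest ratio $\kappa$, and refines it with one linear program.

### A. What consistency guarantees

**Lemma 1.** *There are absolute constants $c_0,C$ with the following property. Let $m\ge CK\log N$ and set*

$$R=c_0\sqrt{m/\log N}.$$

*Then $R\ge2\sqrt K$. With probability at least $1-N^{-2}$ over $G$, the following hold for every $K$-sparse unit $x$ and every $\Phi$ containing the rows of $G$.*

1. *For all $z$, $\frac1m\|Gz\|_1\le\max\{\|z\|_2,\|z\|_1/(4R)\}$. Also, $\frac1m\sum_i\min\{|(Gx)_i|,1\}\ge0.6$.*
2. *Every consistent unit vector $z$ with $\|z\|_1\le R$ satisfies $\langle z,x\rangle>1/2$.*
3. *Every consistent unit vector $z$ with*
$$\|z\|_1\le\|x\|_1+2\sqrt K\,\|z-x\|_2 \tag{4}$$
*satisfies $\|z-x\|_2\le CK\log(Nm)/m$.*
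4. *No unit vector $z$ with $\|z\|_1\le R$ satisfies $Gz\ge0$.*

A global minimizer of (2) has $\|z\|_1\le\|x\|_1$, so part 3 gives the benchmark stated in the introduction. Part 2 lets a decoder verify a candidate without locating the Gaussian rows.

### B. Anchored programs

For a nonzero *anchor* $u$, let $\mathrm{LP}(u)$ denote any solution of

$$\min_z\ \|z\|_1\quad\text{s.t.}\quad Az\ge0,\quad\langle u,z\rangle=\|u\|_2. \tag{5}$$

Up to scale, the program of [5] is the case $u=\sum_i a_i$.

**Lemma 2.** *Let $u$ be a unit vector with $\langle u,x\rangle>0$. Then (5) is feasible and $\kappa(\mathrm{LP}(u))\le\|x\|_1/\langle u,x\rangle$. If $\langle u,x\rangle\ge1/2$, then $\mathrm{LP}(u)$, scaled to unit norm, satisfies (4).*

By Lemmas 1 and 2, the whole problem is to find one consistent vector with $\kappa\le R$.

### C. Three sources of candidates

The first source is the *capped program*

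$$\max_\theta\ \sum_{i=1}^M\min\{\langle a_i,\theta\rangle,1\}-\frac{m}{10\sqrt K}\|\theta\|_1\quad\text{s.t.}\quad A\theta\ge0. \tag{6}$$

This linear program is a 1-norm support vector machine [23] with a hard consistency constraint. Adding $x$ to $\theta$ lowers no row's reward, so the extra rows cannot oppose a move toward $x$. The cap limits how far they can pull $\theta$ in other directions.

The second source is enumeration, as in methods for finding a sparse vector in a subspace [24]. Let $\mathcal V_t$ be the set of vectors with $t$ nonzero entries, each equal to $\pm1/\sqrt t$. The vector $v\in\mathcal V_t$ that matches the signs of the $t$ largest-magnitude entries of $x$ satisfies

$$1\le\|x\|_1/\langle v,x\rangle\le K/\sqrt t. \tag{7}$$

The third source is a single pass over the rows, in the spirit of Winnow [25]. It accumulates a sum $w$ of rows and rejects any row that raises a potential $\Psi$ by more than a slack $\Delta$. Let

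$$F_\eta(w)=\frac1\eta\log\sum_{j=1}^N2\cosh(\eta w_j),\qquad \Pi_v=I-vv^\top .$$

We use two kinds of runs:

$$\Psi(w)=F_\eta(w),\qquad\eta=\sqrt{(\log N)/M},\qquad\Delta=1000\eta; \tag{8}$$

$$\Psi(w)=\langle v,w\rangle+BF_\eta(\Pi_vw),\qquad\eta=\frac1{2000B},\qquad\Delta=0. \tag{9}$$

> **Algorithm 1: ACR**
>
> **S0 Initialize.** Start with an empty list $\mathcal L$. Discard zero vectors and infeasible programs throughout.
>
> **S1 Cap.** Add a solution of (6) to $\mathcal L$.
>
> **S2 Enumerate.** Add $\mathrm{LP}(v)$ for every $v\in\mathcal V_t$.
>
> **S3 Scan.** Run Algorithm 2 with (8), and with (9) for all $v\in\mathcal V_t$ and $B\in\{1,\dots,K\}$. Add $\mathrm{LP}(u)$ for every recorded anchor $u$.
>
> **S4 Verify.** Choose $z\in\mathcal L$ with the smallest $\kappa(z)$.
>
> **S5 Refine.** Return $\hat x=\mathrm{LP}(z)/\|\mathrm{LP}(z)\|_2$.

> **Algorithm 2: ACR-scan (subroutine)**
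>
> **S0 Initialize.** Set $w=0$ and $i=1$.
>
> **S1 Record.** Record the anchor $u=\nabla\Psi(w)$.
>
> **S2 Test the row.** If $\Psi(w+a_i)\le\Psi(w)+\Delta$, accept the row and replace $w$ by $w+a_i$.
>
> **S3 Advance.** If $i<M$, increase $i$ by one and return to S1.

**Lemma 3.** *In the oblivious model, let $1\le t\le K$ and $m\ge Cm_{\rm ob}$. With probability at least $1-e^{-m/1600}$, some anchor $u$ recorded in step S3 of Algorithm 1 satisfies $\langle u,x\rangle>\|u\|_2/2$.*

The idea is that, while the anchor is poor, each Gaussian row has a constant chance of being accepted with margin at least one. The extra rows never decrease $\langle w,x\rangle$, and the potential bounds it from above, so this cannot go on for long.

### D. Recovery guarantee

**Theorem 1.** *Let $1\le t\le K$. Algorithm 1 solves at most $2+M+(2N)^t(1+KM)$ linear programs of size polynomial in $M$ and $N$, and it always returns a consistent unit vector. Suppose that either*

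1. *the model is adaptive and $m\ge Cm_{\rm ad}$, or*
2. *the model is oblivious and $m\ge Cm_{\rm ob}$.*

*Then, with probability at least $1-1/N$,*

$$\|\hat x-x\|_2\le C\,\frac{K\log(Nm)}{m}.$$

*In case 1 this holds simultaneously for all $K$-sparse unit $x$ and all choices of the extra rows and their order.*

The proofs for this section are in Appendix A. When $m\ge C(K\log N)^{1/3}M^{2/3}$, the proof uses only steps S1 and S5, so two linear programs suffice. In terms of the Gaussian fraction $\alpha=m/M$, polynomial-time recovery is possible with $M=O(\alpha^{-3}K\log N)$ in the adaptive model and $M=O(\alpha^{-2}K\log N)$ in the oblivious model.

## VI. MATCHING LOW-DEGREE LOWER BOUNDS

### A. Main statement

**Theorem 2.** *Fix either model and let $m_*$ be its threshold in (3). Let $t\ge1$ be an integer, let $N\ge K^3$, and suppose that*

$$CK\log N\le m\le c\,m_* .$$

*There are a distribution $\mathbb P$ on instances of that model and a distribution $\mathbb Q$ on pairs $(\Phi,y)$ such that:*

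1. *under $\mathbb Q$, with probability at least $1-N^{-2}$, no nonzero consistent vector has $\kappa(z)\le R$;*
2. *$\mathrm{Adv}_D(\mathbb P,\mathbb Q)\le2N^{-1/12}$ for every $D\le(t\log N)/12$.*

**Corollary 1.** *In the setting of Theorem 2, suppose that under $\mathbb P$ a decoder returns, with probability at least $1-\delta$, a unit vector $\hat x$ with $\langle\hat x,x\rangle\ge\sqrt K/R$. Then one call to the decoder and one linear program distinguish $\mathbb P$ from $\mathbb Q$, with error probabilities at most $\delta$ and $N^{-2}$, respectively.*

Recall that $\sqrt K/R\le1/2$. Suppose that $M$ is polynomial in $N$ and that the hypotheses hold with $t\to\infty$, however slowly. The low-degree heuristic for these distributions then rules out a polynomial-time decoder that achieves even correlation $1/2$ with high probability.

### B. A common template

Let $x$ be uniform among vectors with $K$ nonzero entries, each equal to $\pm1/\sqrt K$. Let $Z$ be an $n\times N$ standard Gaussian matrix. Let $(\mu,T)$ consist of a random vector in $\mathbb R^n$ and a random matrix with $n$ columns, such that $T\mu>0$ entrywise almost surely. Take $x$, $Z$ and $(\mu,T)$ independent, and set

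$$W=\mu x^\top+Z(I-xx^\top)\ \text{ under }\mathbb P,\qquad W=Z\ \text{ under }\mathbb Q. \tag{10}$$

In both cases put $A=TW$, draw independent uniform signs $y$, and let $\Phi=YA$. Under $\mathbb P$ we have $Ax=T\mu>0$, so (1) holds. If there are fewer than $M$ rows, append zero rows with sign $+1$.

### C. The oblivious ensemble

Let $L=\lceil384m/(K\log N)\rceil$, $n=mL$ and $T=I$. Divide the coordinates of $\mu$ into $m$ independent blocks of length $L$. In each block, one uniformly chosen coordinate has weight $1$ and the others have weight $1/L$. Each coordinate of $\mu$ is its weight times an independent copy of $|g|$. The rows of weight $1$ are the Gaussian rows.

### D. The adaptive ensemble

Let $L=\lceil42\sqrt{m/(K\log N)}\rceil$, $\sigma=L^{-3}$ and $\Gamma=\frac12(I_L+\mathbf 1\mathbf 1^\top)$. We use $\lceil m/L\rceil$ independent blocks. Each takes $2L-1$ rows of $W$ and produces $L^2$ rows of $A$, as follows.

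1. Draw $b\in\mathbb R^L$ with independent entries distributed as $|g|$. Put $\tilde b_i=(1+\sigma\xi_i)b_i$, with the $\xi_i$ independent and uniform on $[0,1]$.
2. Set $\ell=\|\tilde b\|_2$ and $p=\tilde b/\ell$. Let $U$ be an $L\times(L-1)$ matrix, determined by $p$, such that $[U\ p]$ is orthogonal.
3. Draw $k_*$ uniformly from $\{1,\dots,L\}$. Put $\nu_{k_*}=\langle p,b\rangle$. For $k\ne k_*$ put $\nu_k=\sigma\ell(1+\zeta_k)$, with the $\zeta_k$ independent and uniform on $[0,1]$.
4. The block of $\mu$ is $(U^\top b,\ \Gamma^{-1/2}\nu)$. Let $W^0$ and $W^1$ be the corresponding $L-1$ and $L$ rows of $W$. With $e_k$ the $k$th coordinate vector, the block of $A$ consists of the $L$ *versions*

$$A^{(k)}=UW^0+p\,e_k^\top\Gamma^{1/2}W^1\in\mathbb R^{L\times N},\qquad k=1,\dots,L. \tag{11}$$

Version $k_*$ supplies $L$ Gaussian rows, and the other versions have tiny positive margins. Two features produce the exponents in $m_{\rm ad}$. First, $\Gamma$ correlates the versions, so averaging them dilutes the signal without reducing the noise. Second, the versions differ only by matrices of rank one, so all the rows together span only $O(m)$ dimensions. The variables $\xi_i$ and $\zeta_k$ are included so that the data reveal no exact linear equation for $x$, which lattice methods could exploit [17].

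The proofs for this section are in Appendix B.

## VII. DISCUSSION

A consistent unit vector of small $\ell_1$-norm is accurate as soon as $\Phi$ contains on the order of $K\log N$ Gaussian rows. Our results indicate that finding such a vector is a separate problem, whose difficulty depends on the other rows. Above the thresholds (3), ACR provides the consistent and accurate reconstruction requested in [1]. Below them, for $N\ge K^3$, the low-degree bounds suggest that no efficient reformulation of (2) keeps its guarantee.

Three questions remain. We do not know whether the lower bounds follow by reduction from a standard hardness assumption. We have not determined the thresholds when $N$ is close to $K$, where Theorem 1 holds but may be improvable. Finally, our algorithms rely on every margin being nonnegative, so wrong signs among the extra rows would require a different argument.

## APPENDIX A
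## PROOF OF THEOREM 1

### A. Lemmas

Let $\mathcal T_s=\{h:\|h\|_2\le1,\ \|h\|_1\le2\sqrt s\}$. We use the functions $\psi_1(r)=|r|$ and $\psi_2(r)=\min\{\max\{-r,0\},1\}$. For $0\le\lambda\le1$,

$$\mathbb E\psi_1(\lambda g)=\lambda\sqrt{2/\pi},\qquad\mathbb E\psi_2(\lambda g)\ge\lambda\,\mathbb E\psi_2(g)\ge0.31\lambda. \tag{12}$$

**Lemma 4.** *Let $\Pi$ be an orthogonal projection, let $b_1,\dots,b_n$ be independent $\mathcal N(0,\Pi)$ vectors, and let $s\ge1$ and $n\ge Cs\log N$. With probability at least $1-2e^{-cn}$, for both $\psi\in\{\psi_1,\psi_2\}$,*

$$\sup_{h\in\mathcal T_s}\Big|\frac1n\sum_i\psi(\langle b_i,h\rangle)-\mathbb E\psi(\|\Pi h\|_2\,g)\Big|\le0.01.$$

*Proof.* Both functions are 1-Lipschitz and vanish at zero. By symmetrization and contraction [26], the supremum has mean at most

$$8\sqrt s\ \mathbb E\Big\|\frac1n\sum_ib_i\Big\|_\infty\le8\sqrt{2s\log(2N)/n}\le0.005.$$

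The supremum is an $n^{-1/2}$-Lipschitz function of a standard Gaussian matrix, so Gaussian concentration completes the proof. □

**Lemma 5.** *Let $s\ge K$, $0<\epsilon\le1$ and $\epsilon m\ge C_1(s\log N+K\log(1/\epsilon))$, where $C_1$ is a large absolute constant. With probability at least $1-N^{-4}$, the following holds for all $K$-sparse unit $x$ and all unit $z$. If $\operatorname{sgn}((Gx)_i)(Gz)_i\ge0$ for every $i$ and $\|z-x\|_1\le\sqrt s\,\|z-x\|_2$, then $\|z-x\|_2<\epsilon$.*

*Proof.* Put $\tau=\epsilon/100$ and $\delta=\tau/100$. Take a $\delta$-net of the unit sphere on each support of size $K$. The union of these nets can be chosen to have at most $(3N/\delta)^K$ points.

For a net point $x'$, let $\Pi$ be the projection onto $x'^\perp$, and let

$$b_i=\operatorname{sgn}(\langle G_i,x'\rangle)\,G_i,\qquad I=\{i:\tau\le\langle b_i,x'\rangle\le2\tau\},$$

where $G_i$ is the $i$th row of $G$. Each index lies in $I$ with probability at least $3\tau/4$. Hence $|I|\ge\tau m/2$ except with probability $e^{-c\epsilon m}$. Conditionally on $Gx'$, the vectors $\Pi b_i$, $i\in I$, are independent $\mathcal N(0,\Pi)$.

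By a union bound, with probability at least $1-N^{-4}$ the conclusion of Lemma 4 holds for these vectors at every net point, and also for the rows of $G$ with the identity projection. We work on this event.

Suppose that $x,z$ satisfy the hypotheses and $\|z-x\|_2\ge\epsilon$. Let $h=(z-x)/\|z-x\|_2$. The vectors $x$, $h$ and $(z+x)/2$ lie in $\mathcal T_s$. The sign condition gives $\|G(z+x)\|_1\ge\|Gx\|_1$. Lemma 4 for $\psi_1$ therefore yields

$$\sqrt{2/\pi}\,\|z+x\|_2/2+0.01\ge(\sqrt{2/\pi}-0.01)/2.$$

The distance from $h$ to the line spanned by $x$ equals $\|z+x\|_2/2$, so it is at least $0.48$.

Choose a net point $x'$ such that $d=x-x'$ is $K$-sparse and $\|d\|_2\le\delta$. Then $\|\Pi h\|_2\ge0.47$, and (12) gives

$$\frac1{|I|}\sum_{i\in I}\psi_2(\langle b_i,\Pi h\rangle)\ge0.13. \tag{13}$$

Since $d/\delta\in\mathcal T_s$, the average of $|\langle b_i,\Pi d\rangle|$ over $I$ is at most $\delta$. Thus $|\langle b_i,\Pi d\rangle|<\tau/2$ for all but a fraction $0.02$ of $I$. For these indices,

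$$\langle b_i,x\rangle=\langle b_i,x'\rangle\langle x',x\rangle+\langle b_i,\Pi d\rangle\in(0,\,2.5\tau],$$

and so $\langle b_i,z\rangle\ge0$. The point $x+\epsilon h$ lies on the segment from $x$ to $z$. Consequently

$$0\le\langle b_i,x+\epsilon h\rangle\le2.5\tau+2\tau+\epsilon\langle b_i,\Pi h\rangle,$$

which gives $\langle b_i,\Pi h\rangle\ge-0.045$. The average in (13) is then at most $0.02+0.045$, a contradiction. □

*Proof of Lemma 1.* Set $c_0=1/(2\sqrt{C_1})$ and $s=4R^2=m/(C_1\log N)$. For $C$ large, $R\ge2\sqrt K$. Apply Lemma 4 to the rows of $G$ and use (12).

The function $\psi_1$ gives $\|Gh\|_1\le m$ on $\mathcal T_s$, which is the first claim of part 1 by homogeneity. The function $\psi_2$ at $h=\pm x$ gives the second claim. At a unit vector $z\in\mathcal T_s$, it shows that $Gz$ has a negative entry, which proves part 4.

For part 2, apply Lemma 5 with this $s$ and $\epsilon=1$. If $\|z-x\|_2\ge1$, then $\|z-x\|_1\le R+\sqrt K\le\sqrt s\,\|z-x\|_2$, contrary to that lemma. Hence $\|z-x\|_2<1$, that is, $\langle z,x\rangle>1/2$.

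For part 3, let $h=z-x$ and let $S$ be the support of $x$. By (4), $\|h_{S^c}\|_1\le\|h_S\|_1+2\sqrt K\|h\|_2$, so $\|h\|_1\le4\sqrt K\|h\|_2$. Put $\epsilon=16C_1K\log(Nm)/m$. If $\epsilon\le1$, apply Lemma 5 with $s=16K$. Otherwise $\|h\|_2\le2<2\epsilon$.

The failure probabilities sum to at most $N^{-2}$. □

*Proof of Lemma 2.* The vector $x/\langle u,x\rangle$ is feasible. A solution $\tilde z$ therefore has $\|\tilde z\|_1\le\|x\|_1/\langle u,x\rangle$, and $\|\tilde z\|_2\ge\langle u,\tilde z\rangle=1$. This proves the first claim.

For $z=\tilde z/\|\tilde z\|_2$ we have $\langle u,z\rangle=1/\|\tilde z\|_2$. If $\langle u,x\rangle\ge1/2$, then

$$\|z\|_1\le\|x\|_1\frac{\langle u,z\rangle}{\langle u,x\rangle}\le\|x\|_1\big(1+2\|z-x\|_2\big).$$

Since $\|x\|_1\le\sqrt K$, this implies (4). □

*Proof of Lemma 3.* Condition on $x$, the extra rows and the order. Since $M\ge m$ and $t\le K$, the hypothesis gives $M\ge m\ge\log N$, so $\eta\le1$ in all runs. If the first term attains the minimum in $m_{\rm ob}$, consider run (8). Otherwise consider run (9) with $v$ as in (7) and $B=\lceil\|x\|_1/\langle v,x\rangle\rceil$. Note that $B\le K$ and $B\le2\|x\|_1/\langle v,x\rangle$.

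*Step 1: an upper bound on $\langle w,x\rangle$.* We use $F_\eta(w)\ge\|w\|_\infty$ and $F_\eta(0)=\log(2N)/\eta$. In run (8),

$$\langle w,x\rangle\le\sqrt K\,\big(F_\eta(0)+M\Delta\big)\le1002\sqrt{KM\log N}.$$

In run (9),

$$\langle w,x\rangle=\langle v,x\rangle\langle v,w\rangle+\langle\Pi_vw,x\rangle\le\langle v,x\rangle\Psi(w)\le2000\,\langle v,x\rangle B^2\log(2N).$$

By (7), $\langle v,x\rangle B^2\le4K^{3/2}/\sqrt t$. In either case,

$$\langle w,x\rangle\le16000\,m_{\rm ob}\quad\text{throughout the run}. \tag{14}$$

*Step 2: a sufficient condition for acceptance.* Let $q(r)=e^{|r|}-1-|r|$, and let $\pi_j$ be probabilities proportional to $\cosh(\eta w_j)$. The inequalities $\log r\le r-1$, $e^r-1-r\le q(r)$ and $q(\eta r)\le\eta^2q(r)$ give, for all $w$ and $b$,

$$F_\eta(w+b)-F_\eta(w)\le\langle\nabla F_\eta(w),b\rangle+\eta\sum_j\pi_jq(b_j). \tag{15}$$

Let $a$ be the next signed Gaussian row. It is independent of the current $w$. Apply (15) to $(w,a)$ in run (8), and to $(\Pi_vw,\Pi_va)$ in run (9). Each $|b_j|$ is the absolute value of a centered Gaussian with variance at most one, and $\mathbb Eq(g)<1$. By Markov's inequality, the sum in (15) is at most $1000$ except with probability $0.001$.

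When the sum is at most $1000$, the row is accepted provided that

$$\langle u,a\rangle\le-\|u\|_2/2,\qquad u=\nabla\Psi(w). \tag{16}$$

This is immediate in run (8). In run (9), it follows from $1000B\eta=1/2$ and $\|u\|_2\ge\langle u,v\rangle=1$.

*Step 3: counting accepted rows.* Call $u$ *poor* if $\langle u,x\rangle\le\|u\|_2/2$. A poor anchor can be written as $u=\|u\|_2(\alpha x+\sqrt{1-\alpha^2}\,x_\perp)$, with $\alpha\le1/2$ and $x_\perp$ a unit vector orthogonal to $x$.

The variables $\langle a,x\rangle$ and $\langle a,x_\perp\rangle$ are independent and distributed as $|g|$ and $g$. The event

$$1\le\langle a,x\rangle\le2,\qquad\langle a,x_\perp\rangle\le-2$$

has probability greater than $0.006$, and it implies (16). Indeed, if $\alpha\le-1/2$, the component along $x$ suffices. If $|\alpha|\le1/2$, then $\langle u,a\rangle\le(1-\sqrt3)\|u\|_2$.

Thus, at each Gaussian row and conditionally on the past, with probability at least $1/200$ either the anchor is not poor or the row is accepted with margin at least one. By Chernoff's bound, this happens at least $m/400$ times, except with probability $e^{-m/1600}$. All margins are nonnegative. If every anchor were poor, the final $w$ would therefore satisfy $\langle w,x\rangle\ge m/400$. This contradicts (14) when $C$ is large. □

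### B. Proof of Theorem 1

The count of linear programs follows from $|\mathcal V_t|\le(2N)^t$. By (7) and Lemma 2, the list $\mathcal L$ is nonempty. The program in S5 is feasible because $z/\|z\|_2$ satisfies its constraints. Hence the output is a consistent unit vector.

Since $M\ge m$ and $t\le K$, either hypothesis implies $m\ge CK\log N$. We work on the event of Lemma 1. It suffices to show that $\mathcal L$ contains a vector with $\kappa\le R$. Indeed, part 2 of Lemma 1 then shows that the vector chosen in S4 has correlation greater than $1/2$ with $x$. Lemma 2 and part 3 of Lemma 1 then give the error bound.

*Case A: $m\ge C(K\log N)^{1/3}M^{2/3}$.* Let $\theta$ solve (6). Comparison with the feasible point $0$ gives

$$\|\theta\|_1\le10\sqrt K\,M/m\le R/2.$$

Now compare $\theta$ with the feasible point $\theta+x$. The penalty grows by at most $m/10$, and the reward of an extra row does not decrease. The reward of a Gaussian row is at most $\langle a_i,\theta\rangle$ before the move and at least $\min\{\langle a_i,x\rangle,1\}$ after it. Optimality and part 1 of Lemma 1 give

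$$0.6\,m-\|G\theta\|_1\le0.1\,m.$$

Hence $\max\{\|\theta\|_2,\|\theta\|_1/(4R)\}\ge1/2$. The second entry is at most $1/8$, so $\|\theta\|_2\ge1/2$ and $\kappa(\theta)\le R$.

*Case B: $m\ge CK^2\log N/t$.* By (7) and Lemma 2, step S2 produces a vector with $\kappa\le K/\sqrt t\le R$.

Cases A and B use only the event of Lemma 1. This proves the uniform claim for the adaptive model.

*Case C: the model is oblivious and $m\ge Cm_{\rm ob}$.* By Lemmas 3 and 2, step S3 produces a vector with $\kappa\le2\sqrt K\le R$. The total failure probability is at most $N^{-2}+e^{-m/1600}\le1/N$. □

## APPENDIX B
## PROOF OF THEOREM 2

### A. A low-degree lemma

We allow the polynomial to see side information $\omega$ that determines $T$ and $y$. The pair $(\omega,\mu)$ is independent of $(x,Z)$ and has the same law under $\mathbb P$ and $\mathbb Q$. Let $\mu'$ be a copy of $\mu$ that is conditionally independent of it given $\omega$.

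**Lemma 6.** *In the template (10), let $N\ge K^3$, $t\le K/2$ and $\mathbb E\exp(t\|\mu\|_2^2/K)<\infty$. Suppose that*

$$n\le\frac{K^2\log N}{24t},\qquad\log\mathbb Ee^{\rho\langle\mu,\mu'\rangle}\le\frac{\rho K\log N}{24}\quad\text{for all }0<\rho\le t/K. \tag{17}$$

*Then $\mathrm{Adv}_D(\mathbb P,\mathbb Q)\le2N^{-1/12}$ for $D\le(t\log N)/12$.*

*Proof.* Let $H_\alpha$ denote the orthonormal multivariate Hermite polynomials. Given $\omega$, the matrix $\Phi$ is linear in $W$. A polynomial $f$ of degree at most $D$ in $\Phi$ thus has the form $\sum_{|\alpha|\le D}f_\alpha(\omega)H_\alpha(W)$, and $\operatorname{Var}_{\mathbb Q}f\ge\sum_{\alpha\ne0}\mathbb Ef_\alpha^2$. By Cauchy–Schwarz,

$$\mathrm{Adv}_D^2\le\sum_{1\le|\alpha|\le D}\mathbb E\big(\mathbb E_{\mathbb P}[H_\alpha(W)\mid\omega]\big)^2 .$$

For $V\in\mathbb R^{n\times N}$, integrating over $Z$ gives

$$\mathbb E_{\mathbb P}\big[e^{\langle V,W\rangle-\|V\|_F^2/2}\mid\omega,\mu,x\big]=e^{\langle Vx,\mu\rangle-\|Vx\|_2^2/2}.$$

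Both sides are Hermite generating functions. Comparing the coefficients of $V^\alpha$ yields

$$\mathbb E_{\mathbb P}[H_\alpha(W)\mid\omega,\mu,x]=\sqrt{\beta!/\alpha!}\ H_\beta(\mu)\prod_{k,j}x_j^{\alpha_{kj}},\qquad\beta_k=\sum_j\alpha_{kj}.$$

Let $x'$ be an independent copy of $x$. Summing over all $\alpha$ with given row sums $\beta$, by the multinomial theorem, we obtain

$$\mathrm{Adv}_D^2\le\sum_{d=1}^Dc_d\,\mathbb E\langle x,x'\rangle^d,\qquad c_d=\sum_{|\beta|=d}\mathbb E\big(\mathbb E[H_\beta(\mu)\mid\omega]\big)^2\ge0. \tag{18}$$

For $0<\rho\le t/K$, Mehler's formula states that

$$\sum_\beta\rho^{|\beta|}H_\beta(\mu)H_\beta(\mu')=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle\mu,\mu'\rangle-\rho^2(\|\mu\|_2^2+\|\mu'\|_2^2)}{2(1-\rho^2)}.$$

Since $\rho\le1/2$ and $\|\mu\|_2^2+\|\mu'\|_2^2\ge2\langle\mu,\mu'\rangle$, the right side is at most $\exp(n\rho^2+\frac{\rho}{1+\rho}\langle\mu,\mu'\rangle)$. The same formula with $\mu'=\mu$, Cauchy–Schwarz and the integrability assumption justify taking expectations term by term. By (17),

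$$\sum_{d\ge0}c_d\rho^d\le N^{\rho K/12}. \tag{19}$$

We claim that $\sum_{d=1}^Dc_d(j/K)^d\le N^{j/6}$ for every integer $j\ge1$. For $j\le t$, this follows from (19) with $\rho=j/K$. For $j>t$, using $\rho=t/K$ bounds the sum by

$$(j/t)^DN^{t/12}\le e^{Dj/t}N^{j/12}\le N^{j/6}.$$

Let $J$ be the size of the intersection of the supports of $x$ and $x'$. Then $|\langle x,x'\rangle|\le J/K$ and

$$\Pr(J=j)\le\binom Kj(K/N)^j\le N^{-j/3}/j!.$$

The event $J=0$ contributes nothing to (18). Therefore $\mathrm{Adv}_D^2\le\sum_{j\ge1}N^{-j/6}/j!\le2N^{-1/6}$. □

### B. Proof of Theorem 2 for the oblivious model

*Validity.* The hypotheses give $K\log N\le m\le cK^{3/2}\log N/\sqrt t$, so $t/K\le c^2\le1/4$. They also give

$$n=mL\le\frac{385m^2}{K\log N}\le385c^2\min\Big\{M,\frac{K^2\log N}t\Big\}.$$

For small $c$, there are at most $M$ rows and the first condition of (17) holds.

Under $\mathbb P$, a row of $\Phi$ with weight $1$ has the form $y_i(|g_i|x+(I-xx^\top)Z_i)$. Conditionally on $x$, the weights and the other rows, these $m$ rows are independent $\mathcal N(0,I)$. The instance is therefore oblivious.

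Under $\mathbb Q$, the first $m$ rows of $A$ are independent $\mathcal N(0,I)$. Part 4 of Lemma 1 gives claim 1 of the theorem.

*The exponential moment.* Take $\omega=y$ and $\rho\le1/4$. The integrability assumption of Lemma 6 is clear. For independent standard normals $g,g'$ and $0\le r\le1/2$,

$$\mathbb Ee^{r|g||g'|}\le\mathbb Ee^{r(g^2+g'^2)/2}=(1-r)^{-1}\le e^{2r}.$$

Let $w,w'$ be the weight vectors of one block in $\mu$ and $\mu'$. Then $0\le\langle w,w'\rangle\le2$ and $\mathbb E\langle w,w'\rangle=\|\mathbb Ew\|_2^2\le4/L$. The block contributes to $\mathbb Ee^{\rho\langle\mu,\mu'\rangle}$ a factor of at most

$$\mathbb Ee^{2\rho\langle w,w'\rangle}\le1+4\rho\,\mathbb E\langle w,w'\rangle\le e^{16\rho/L}.$$

There are $m$ independent blocks, and $16m/L\le K\log N/24$. Thus (17) holds, and Lemma 6 gives claim 2. □

### C. Proof of Theorem 2 for the adaptive model

*Parameters.* From $K\log N\le m\le cK^2\log N/t$ we get $t/K\le c$, and in particular $K\ge1/c$. Also $42\le L\le43\sqrt{m/(K\log N)}$. For small $c$ it follows that

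$$L\le m,\qquad\frac tK\,L\le43\sqrt{ct/K}\le\frac1{64}.$$

There are at most $2m/L$ blocks. The number of rows is thus at most $2mL\le86c^{3/2}M\le M$. Moreover $n\le4m$, so the first condition of (17) holds.

*Positive margins.* Write $\gamma=\langle p,b\rangle$, so that $0\le\gamma\le\ell$. Under $\mathbb P$ we have $Wx=\mu$, and (11) gives

$$A^{(k)}x=UU^\top b+\nu_kp=b+(\nu_k-\gamma)p.$$

For $k=k_*$ this equals $b$. For $k\ne k_*$, we use $b_i\ge(1-\sigma)\ell p_i$ to see that entry $i$ is at least $\sigma\ell\zeta_kp_i$. All margins are therefore positive almost surely.

*The Gaussian rows.* Let $Z^0,Z^1$ be the rows of $Z$ in the block, and put

$$Z^{(k)}=UZ^0+p\,e_k^\top\Gamma^{1/2}Z^1.$$

The matrix $[U\ p]$ is orthogonal and $\Gamma_{kk}=1$. Hence each $Z^{(k)}$ is a standard Gaussian matrix, conditionally on $x,b,\xi,\zeta$ and $k_*$. Under $\mathbb P$,

$$A^{(k_*)}=bx^\top+Z^{(k_*)}(I-xx^\top).$$

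After multiplication by independent uniform signs, its rows are independent $\mathcal N(0,I)$, conditionally on $x$. The blocks together supply at least $m$ such rows, and we call the first $m$ of them $G$. Drawing $G$ first and everything else from its conditional law shows that $\mathbb P$ is an adaptive ensemble.

Under $\mathbb Q$ we have $A^{(1)}=Z^{(1)}$ in each block, so $A$ contains $m$ independent $\mathcal N(0,I)$ rows. Part 4 of Lemma 1 gives claim 1.

*The exponential moment.* Let $\omega$ consist of $y$ and the vectors $b,\xi$ of all blocks. Fix one block. Its contribution to $\langle\mu,\mu'\rangle$ is

$$X=\|U^\top b\|_2^2+\nu^\top\Gamma^{-1}\nu',\qquad\Gamma^{-1}=2\Big(I-\frac{\mathbf 1\mathbf 1^\top}{L+1}\Big).$$

Since $U^\top\tilde b=0$, we have $\|U^\top b\|_2\le\|b-\tilde b\|_2\le\sigma\ell$. We also have $\|\nu-\gamma e_{k_*}\|_2\le2\sigma\ell\sqrt L$ and $\|\Gamma^{-1}\|\le2$. It follows that

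$$X=2\gamma^2\Big(\mathbb 1\{k_*=k_*'\}-\frac1{L+1}\Big)+E,\qquad|E|\le(\sigma^2+8\sigma\sqrt L+8\sigma^2L)\,\ell^2\le\frac{7\ell^2}{L^2}.$$

Given $\omega$, the indices $k_*$ and $k_*'$ agree with probability $1/L$. Hence

$$\mathbb E[X\mid\omega]\le\frac{9\ell^2}{L^2},\qquad\mathbb E[X^2\mid\omega]\le\frac{21\ell^4}L,\qquad|X|\le4\ell^2. \tag{20}$$

The first bound uses the cancellation $1/L-1/(L+1)\le L^{-2}$, which is the purpose of $\Gamma$.

Now $\ell^2\le2\|b\|_2^2$, and $\|b\|_2^2$ is chi-squared with $L$ degrees of freedom. For $\rho L\le1/64$ this gives $\mathbb E\ell^2\le2L$ and

$$\mathbb E\big[\ell^4e^{4\rho\ell^2}\big]\le4L(L+2)(1-16\rho)^{-L/2-2}\le17L^2 .$$

The last bound in (20) also holds when $\mu'=\mu$, so the integrability assumption of Lemma 6 is satisfied. Using (20) and $e^r\le1+r+\frac12r^2e^{|r|}$, we obtain

$$\mathbb Ee^{\rho X}\le1+\frac{18\rho}L+180\rho^2L.$$

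Multiplying over at most $2m/L$ independent blocks gives, for $0<\rho\le t/K$,

$$\log\mathbb Ee^{\rho\langle\mu,\mu'\rangle}\le\frac{36\rho m}{L^2}+360\rho^2m\le\Big(\frac1{48}+360c\Big)\rho K\log N.$$

For small $c$ this is the second condition of (17). Lemma 6 gives claim 2. □

### D. Proof of Corollary 1

Run the decoder and solve (5) with anchor $\hat x$. Answer $\mathbb P$ if the program is feasible and its solution has $\kappa\le R$. Answer $\mathbb Q$ otherwise.

Under $\mathbb P$, Lemma 2 shows that the answer is correct whenever $\langle\hat x,x\rangle\ge\sqrt K/R$. Under $\mathbb Q$, claim 1 of Theorem 2 shows that it is correct with probability at least $1-N^{-2}$, whatever the decoder returns. □
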